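# PROTECTING THE CALIBRATION BATCHES: A STAIRCASE LAW FOR BATCH-LEVEL RISK CERTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent procedure certifies, at error level $\alpha$, that allocation policies lose more than $\epsilon$ against a baseline on at most a fraction $\delta$ of future batches. It screens $K$ candidates with $O(\ell/\delta)$ randomized batches, where $\ell=\log(K/\alpha)$, but leaves those batches unprotected. We determine the worst-case cost of extending the guarantee to them. Batches are i.i.d. with $N$ units and bounded outcomes, and candidates that never lose must be certified. Fix $K$ and $\alpha,\delta\le1/20$, and let $N=\lceil\epsilon^{-s}\rceil$ with $\epsilon\to0$. If $s$ lies strictly between $2+1/(2^L-1)$ and $2+1/(2^{L-1}-1)$, the optimal number of batches is, up to a factor $O(L)$,

$$\frac{\ell}{\delta}\min\left\{\left(1+\frac K\ell\right)^{1-1/L},\ \frac1\delta\right\}.$$

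Protection therefore costs only a constant factor for $s>3$. Below that point the exponent of $K$ climbs through $1/2,2/3,3/4,\ldots$. The lower bound covers all adaptive designs and survives, up to a logarithmic factor, when only one good policy must be selected. The matching design meets linear resource constraints in expectation.

## 1 INTRODUCTION

Anonymous (2027) studies policies that allocate a scarce treatment across a batch of units. A policy is called safe if its causal gain over a baseline falls below $-\epsilon$ on at most a fraction $\delta$ of batches. That paper turns randomized logs into conservative loss flags and counts them. All candidates share the same logs, so the required number of batches grows only logarithmically with the number of candidates.

The logs also come from real batches. In that paper's experiments every unit is treated by a fair coin, and such a design can fall far below the baseline on every calibration batch. An operator who limits the frequency of material losses after selection has the same reason to limit it before. This leads to our question: *How many batches does certification need when the calibration batches must obey the risk limit too?*

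The natural remedy is to give the candidates only a fraction $\lambda$ of each batch. Exposure $\lambda=\epsilon$ is always harmless. Exposure $\lambda$ reveals batch losses of size about $(N\lambda)^{-1/2}$, so it can vouch for exposure about $\sqrt{N\epsilon^2\lambda}$. Let $L$ be the number of such steps from $\epsilon$ to $1$. We show that $L$ determines the exponent of $K$ in the sample complexity. The reason is that rare losses add up across the candidates sharing a batch, even when each candidate's losses are too rare to eliminate it.

The **contributions** are the following.

(i) We prove a trade-off between the duration of calibration and the number of batches it harms. It holds for every adaptive procedure, with binary outcomes and one capacity constraint (Theorem 1).

(ii) We give a protected procedure that matches the resulting lower bound within a factor $O(L)$, for batch sizes away from the transition points (Theorems 2 and 3).

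(iii) For one candidate and $N\epsilon^2$ above a polylogarithmic threshold, we find the optimal duration up to absolute constants. This shows that growth with $L$ is unavoidable (Theorem 4).

## 2 Related Work

**Risk calibration and safe data collection.** Learn then Test (Angelopoulos et al., 2025) and its causal extension (Anonymous, 2027) take calibration data as given. Conservative bandits (Wu et al., 2016) and safe logging designs (Zhu & Kveton, 2022) constrain expected reward during exploration. Phased releases raise exposure to one treatment under a risk tolerance (Xu et al., 2018; Li et al., 2023). A recent preprint gives gap-dependent bounds on the time to deployment under limited exposure (arXiv:2612.32073).

The closest algorithmic idea is that of Wang et al. (2022), who use a dose known to be safe to justify a larger one. Their responses are fixed over time, and one arm is played per round. In their linear model with unbounded doses, raising the dose contributes a lower-order term. Here effects change between batches and all candidates share one loss tolerance, which makes raising exposure the leading cost.

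**Techniques.** The square-root recursion also generates the minimax grids of batched bandits (Perchet et al., 2016). Exponents of the form $1-1/L$ occur in collaborative exploration with $L$ rounds (Tao et al., 2019). Those models impose a round limit, whereas our procedures may adapt after every batch. Our proofs borrow symmetric mixtures from minimax testing (Ingster & Suslina, 2003), random response tables from distribution-free impossibility arguments (Barber, 2020), and fixed-sequence testing from Learn then Test. We know of no earlier lower bound for protected certification of batch-level risk.

## 3 Problem Setup

**Batches and risk.** We use the model of Anonymous (2027) with a fixed batch size $N$. Given the pretreatment information $H$, units have independent potential outcomes in $[0,1]$, with means $\mu_i(a,H)$ for treatments $a$ in a finite set. A baseline $\pi_0$ and candidates $\pi_1,\ldots,\pi_K$ map $H$ to feasible allocations. An allocation $A$ has gain

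$$\Delta_H(A)=\frac1N\sum_{i=1}^N\{\mu_i(A_i,H)-\mu_i(\pi_0(H)_i,H)\}.$$

A *rule* $g$ draws an allocation given $H$. Its risk is $R(g)=\mathbb P\{\Delta_H(A)<-\epsilon\}$, taken over both $H$ and $A$. For candidates we write $\Delta_H(k)$ and $R(k)$. Candidate $k$ *never loses* if $\Delta_H(k)\ge0$ almost surely.

**Procedures.** A procedure may know everything about the instance except the outcome laws. In period $t=1,\ldots,C$ it chooses a rule $g_t$ using past data and private randomness. An independent batch $H_t$ arrives, $A_t$ is drawn from $g_t$, and the outcomes are observed. The batch is *harmed* if $\Delta_{H_t}(A_t)<-\epsilon$. As in the source paper, logged allocations need not be feasible.

The output is a certified set $\widehat{\mathcal S}\subseteq\{1,\ldots,K\}$. Each requirement below is imposed on every instance.

- **(V) Validity.** $\mathbb P\{R(k)>\delta\text{ for some }k\in\widehat{\mathcal S}\}\le\alpha$.
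- **(P) Power.** Each candidate that never loses is certified with probability at least $0.9$.
- **(S) Safe calibration.** $\mathbb P\{R(g_t)>\delta\text{ for some }t\le C\}\le\alpha$.

Let $C^\star$ be the least $C$ for which all three are achievable. For procedures that select a single policy we use a weaker form of (P).

- **(P′) Selection.** If some candidate never loses and has mean gain at least $1/6$, then $\widehat{\mathcal S}\ne\varnothing$ with probability at least $0.9$.

Throughout, $\ell=\log(K/\alpha)$ and

$$\alpha,\delta\le1/20,\qquad 8K\epsilon<1,\qquad N\epsilon^2\ge1.\tag{1}$$

The symbols $c,c'$ denote positive absolute constants.

With two treatments and fair-coin logs, the source procedure achieves (V) and (P) in $O(\ell/\delta)$ batches once $N\epsilon^2\ge c'\log(\ell/\delta)$. This follows from its equations (20) and (28) and Hoeffding's inequality. We measure the cost of adding (S).

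## 4 The Cost of Protected Calibration

### 4.1 Duration against harm

An integer $M\ge1$ is a *harm budget* for a procedure if, on every instance, fewer than $M$ batches are harmed with probability at least $0.9$.

**Theorem 1** (Duration–harm trade-off). *Assume (1). Let an integer $L\ge1$ and a real $q\ge1$ satisfy*

$$8K\epsilon\,(32KqN\epsilon^2)^{2^{L-1}-1}<1.\tag{2}$$

*Every procedure with (V), (P) and harm budget $M$ has $C\ge\ell/(16\delta)$, and also*

$$C\ge\frac{q^{L-1}\ell}{960\,\delta}\qquad\text{or}\qquad M\ge\frac1{3360}\min\left\{\frac Kq,\frac\ell\delta\right\}.\tag{3}$$

*With (P′) in place of (P), the same conclusions hold with $\ell$ replaced by $1$.*

Appendices A.1–A.4 contain the proof. The hard instance gives candidates losses of $L$ different sizes, with smaller losses about $q$ times as frequent as the next larger ones. Any exposure that reveals one size is harmful at the next larger size. Information is then at most about $q$ times harm, apart from a free amount of order $q^{1-L}$ per batch.

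### 4.2 A protected ramp

Stage $j\le J$ has an exposure $\lambda_j\in[\epsilon,1]$, a trial frequency $p_j\in(0,1]$ and a length $T_j$. Set $\lambda_{J+1}=1$.

**Algorithm 1** Ramp with elimination

1. Start with $S=\{1,\ldots,K\}$. Carry out steps 2–5 for $j=1,\ldots,J$.
2. On each of $T_j$ batches, run a trial with probability $p_j$. Otherwise deploy $\pi_0$.
3. In a trial, give the units independent labels $\xi_i$. Each $k\in S$ has probability $e=\lambda_j/(2K)$, and label $0$ has probability $e_0=1-|S|e$. Unit $i$ receives $\pi_{\xi_i}(H)_i$.
4. Flag $k\in S$ if, in some trial of this stage,
$$\widehat\Delta(k)=\frac1N\sum_iY_i\left(\frac{\mathbf 1\{\xi_i=k\}}{e}-\frac{\mathbf 1\{\xi_i=0\}}{e_0}\right)<-\frac{\epsilon}{2\lambda_{j+1}}.$$
5. At the end of the stage, remove the flagged candidates from $S$.
6. Return $\widehat{\mathcal S}=S$.

**Theorem 2** (Guarantee of the ramp). *Assume (1). Put $C=\sum_jT_j$ and $w=N\epsilon^2/(40K\log(20C))$. Algorithm 1 satisfies (V), (P) and (S) provided that*

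*(a) $\lambda_1=\epsilon$ or $p_1\le\delta/2$;*

*(b) $\lambda_{j+1}^2\le w\lambda_j$ for all $j\le J$;*

*(c) $T_jp_j\ge4p_{j+1}(K+\ell)/\delta$ for $j<J$, and $T_Jp_J\ge2\ell/\delta$.*

Appendix B.1 contains the proof. The expected allocation is a convex combination of feasible ones, so linear budgets and quotas hold in expectation. Because (V) is simultaneous, one may afterwards choose among the certified candidates by estimated mean gain.

### 4.3 The optimal number of batches

Define $s_0=\infty$, $s_L=2+1/(2^L-1)$, and

$$\Psi_L=\frac\ell\delta\min\left\{\left(1+\frac K\ell\right)^{1-1/L},\frac1\delta\right\}.$$

**Theorem 3** (Staircase law). *Assume (1), and suppose that an integer $L\ge1$ satisfies*

$$40K\log(100L\ell/\delta^2)\,\epsilon^{-s_L}\le N<\frac{\epsilon^{-s_{L-1}}}{256K^3}.\tag{4}$$

*Then $c\,\Psi_L\le C^\star\le5L\,\Psi_L$. If (P) is weakened to (P′), at least $c\,\delta^{-1}\min\{K^{1-1/L},1/\delta\}$ batches are still needed.*

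Appendices A.5 and B.2 contain the proof. When the first term attains the minimum, the matching schedule raises exposure from stage to stage while making trials geometrically rarer.

The next result covers all exponents at once for a single candidate.

**Theorem 4** (One candidate). *Assume (1), $K=1$ and $N\epsilon^2\ge\{40\log(100\ell/\delta^2)\}^2$. Let $L^\star$ be the least $L\ge1$ with $N\ge\epsilon^{-s_L}$. Then*

$$c\,\frac\ell\delta\min\{L^\star,\log(1/\delta)\}\le C^\star\le c'\,\frac\ell\delta\min\{L^\star,\log(1/\delta)\}.$$

Appendices A.6 and B.2 contain the proof. Here the delay occurs on an instance where no batch is ever harmed. The procedure must spend time excluding losses that could have been present.

## 5 Examples

**The first steps.** Fix $K,\alpha,\delta$ with $\ell\le K\le\ell/\delta$, and let $N=\lceil\epsilon^{-s}\rceil$. For $s_L<s<s_{L-1}$, condition (4) holds for all small $\epsilon$.

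Table 1: Order of the optimal duration under protection. Without protection it is $\ell/\delta$ in every row.

| Batch-size exponent | $L$ | $C^\star$ |
|---|---|---|
| $s>3$ | 1 | $\ell/\delta$ |
| $7/3<s<3$ | 2 | $K^{1/2}\ell^{1/2}/\delta$ |
| $15/7<s<7/3$ | 3 | $K^{2/3}\ell^{1/3}/\delta$ |
| $31/15<s<15/7$ | 4 | $K^{3/4}\ell^{1/4}/\delta$ |

**Keeping the original speed.** Let $2<s<3$, and consider a procedure with (V), (P) and $C\le a\ell/\delta$ for a constant $a\ge1$. For small $\epsilon$, Theorem 1 applies with $L=2$ and $q=961a$. Every harm budget is then at least $c\min\{K/a,\ell/\delta\}$. When $K\ge\ell/\delta$, this is a constant fraction of all calibration batches. At this speed, no design improves on the worst-case harm of fair-coin logging by more than a constant factor.

**Near the edge.** If $N\epsilon^2$ is a fixed constant allowed by Theorem 4, then $L^\star=\log_2\log N+O(1)$. Protecting a single candidate's calibration multiplies its duration by a factor of order $\min\{\log\log N,\log(1/\delta)\}$.

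## 6 Conclusion

Batch-level risk control extends to the calibration batches at constant cost when $N$ is well above $\epsilon^{-3}$. For smaller batches, the benefit of sharing logs between candidates erodes in discrete steps, and adaptivity cannot prevent this.

**Limitations and future work.** The bounds are worst-case and the constants are loose. The source's experiments have $N\epsilon^2<1$, so we make no numerical claim about them. Theorem 3 leaves open the windows around the transitions and a factor $O(L)$. The lower bounds persist if logs must be exactly feasible or if candidates with occasional losses must be certified. Matching upper bounds for those stronger requirements are not proved here.

**AI use statement.** An AI system derived and wrote this paper. No experiments or machine checks were run.

## REFERENCES

A. Angelopoulos, S. Bates, E. Candès, M. Jordan, and L. Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. *Annals of Applied Statistics*, 2025.

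Anonymous. Safe policy selection for resource-constrained treatment allocation with batch-level underperformance control. Submitted to *ICLR*, 2027.

R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 2020.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Y. Li, J. Mao, and I. Bojinov. Balancing risk and reward: An automated phased release strategy. arXiv:2305.09626, 2023.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

*Safe policy selection: When to stop and what it costs.* arXiv:2612.32073, 2026.

C. Tao, Q. Zhang, and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. *FOCS*, 2019.

Z. Wang, A. Wagenmaker, and K. Jamieson. Best arm identification with safety constraints. *AISTATS*, 2022.

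Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. *ICML*, 2016.

Y. Xu, W. Duan, and S. Huang. SQR: Balancing speed, quality and risk in online experiments. *KDD*, 2018.

R. Zhu and B. Kveton. Safe data collection for offline and online policy learning. arXiv:2111.04835. Preliminary version in *AISTATS*, 2022.

## A Proofs of the Lower Bounds

### A.1 A ladder of effect sizes

Form groups $0,\ldots,K$ of $m=\lfloor N/(K+1)\rfloor$ units. By (1), $m\ge N/(4K)$. Treatment is binary, the capacity is $m$, and $\pi_k$ treats group $k$. This layout follows the controlled experiment of Anonymous (2027).

A batch has an effect vector $\theta\in[-1,1]^K$. Treated units in group $k\ge1$ have Bernoulli outcomes with mean $(1+\theta_k)/2$. All other outcomes, including those of leftover units, are fair coins. An allocation that treats $n_k$ units of group $k$ harms the batch exactly when

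$$\sum_{k=1}^Kn_k\theta_k<-B,\qquad B=2N\epsilon.$$

**Lemma 5** (Ladder). *Under (1) and (2) there is a symmetric law $G$ on $[-1,1]$ for which*

$$h(n)=G\{n|\theta|>B\}\qquad\text{and}\qquad v(n)=\mathbb E_G\min\{1,n\theta^2\}$$

*satisfy $h(m)=1$ and $v(n)\le2q^{1-L}+2q\,h(n)$ for all $n\ge0$.*

*Proof.* Put $Q=2q$ and $W=QB^2/m$. Then $Q\le W\le32KqN\epsilon^2$ and $B/m\le8K\epsilon$. Condition (2) gives $(B/m)W^{2^{L-1}-1}<1$, which is equivalent to $W<(QB)^{2^{1-L}}$.

Define $b_j=(QB)^{2^{1-j}-1}$ for $1\le j\le L$. Then $b_1=1$ and $b_L>W/(QB)=B/m$. For $j<L$,

$$b_{j+1}^2=\frac{b_j}{QB},\qquad\frac{b_{j+1}}{b_j}\le(QB)^{-2^{1-L}}<\frac1Q.$$

Let $G$ be symmetric on $\{\pm b_1,\ldots,\pm b_L\}$ with $G\{|\theta|\ge b_j\}=q^{j-L}$. Since $mb_L>B$, we have $h(m)=1$.

Fix $n$, and let $j$ count the indices $i$ with $nb_i>B$. If $j=L$, then $h(n)=1$ and the bound is immediate. Otherwise $nb_{j+1}\le B$, so for $i\ge j+2$,

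$$nb_i^2=\frac{nb_{i-1}}{QB}\le\frac{b_{i-1}}{Qb_{j+1}}\le Q^{-(i-j-1)}.$$

Therefore

$$v(n)\le q^{j+1-L}+\sum_{i\ge j+2}q^{i-L}(2q)^{-(i-j-1)}\le2q^{j+1-L}.$$

The right side equals $2q^{1-L}$ if $j=0$ and $2q\,h(n)$ otherwise. □

### A.2 Reduction to hidden effects

Let $G_r$ draw from $G$ with probability $r$ and return $0$ otherwise. For $\mathbf r=(r_1,\ldots,r_K)$, let $\mathbb P_{\mathbf r}$ describe a run in which each batch has a fresh, unobserved vector $\theta_t\sim\bigotimes_kG_{r_k}$. Call risk in this model *hidden risk*. Candidate $k$ has hidden risk $r_k/2$.

Section 3 requires effects to be functions of $H$. To embed the hidden model, let $H$ be a uniform identifier in $\{1,\ldots,D\}$. Before the run, draw a table of $D$ independent vectors from $\bigotimes_kG_{r_k}$. Every table defines a legitimate instance, in which candidates with $r_k=0$ never lose.

Averaged over tables, the run is within total variation $C^2/D$ of the hidden model with uninformative identifiers. Indeed, the two can be coupled until an identifier repeats.

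Now consider a candidate, or a rule chosen from past data. Its risk on the table is an average of $D$ terms in $[0,1]$. Given the past, all but at most $C$ of these terms are independent and have their hidden-model means. By Chebyshev's inequality, table risk and hidden risk differ by at most $C/D+D^{-1/3}$, except with probability $D^{-1/3}$.

As $D\to\infty$, the power requirements and the harm budget therefore hold under $\mathbb P_{\mathbf r}$ up to $o(1)$. So do (V) and (S), applied to candidates and rules of hidden risk at least $3\delta/2$. These errors are uniform over procedures. Strict numerical inequalities below absorb them, so we omit them.

### A.3 Information and harm

Let $n_{tk}$ count the treated units of group $k$ in period $t$. Put

$$Z_{k,t}=\sum_{t'\le t}v(n_{t'k}),\qquad Z_k=Z_{k,C}\le C.$$

Call an event *$z$-cheap for $k$* if it is a disjoint union of events $E_0,\ldots,E_C$ with two properties. First, $Z_{k,t}\le z$ on $E_t$. Second, $E_t$ is determined by the private randomness, the first $t$ observed batches and, if $t<C$, the next allocation.

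For example, $\{Z_k>z\}$ is $z$-cheap, with $E_t=\{Z_{k,t}\le z<Z_{k,t+1}\}$ for $t<C$. So is any observable subset of $\{Z_k\le z\}$, and so is the union of these two events.

**Lemma 6** (Change of measure). *The likelihood ratio of the first $t$ observed batches under $\mathbb P_{\mathbf r}$ against $\mathbb P_{\mathbf 0}$ factors as $\prod_k\Lambda_{k,t}(r_k)$. Here $\Lambda_{k,t}(0)=1$, and*

$$\Lambda_{k,t}(r)\ge\exp(-4rZ_{k,t}/3)\qquad\text{for }r\le0.3.$$

*Hence raising $r_k$ from $0$ to $r\le0.3$ multiplies the probability of any event that is $z$-cheap for $k$ by at least $e^{-4rz/3}$.*

*Proof.* Allocation probabilities cancel from the ratio. A group with $n$ treated units and $y$ successes contributes

$$\mathbb E_{G_r}(1+\theta)^y(1-\theta)^{n-y}\ge\mathbb E_{G_r}(1-\theta^2)^{n/2}\ge1-r\,v(n).$$

The first step pairs $\theta$ with $-\theta$ and uses the arithmetic–geometric mean inequality. Now apply $1-x\ge e^{-4x/3}$ on $[0,0.3]$ and multiply over periods. For the last claim, integrate over each $E_t$. The next allocation has the same conditional law under every $\mathbf r$. □

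**Lemma 7** (Information forces harm). *Suppose $r_k=r>0$ for all $k$ in a set $I$. Let $\mathcal E$ be the event that fewer than $M$ batches are harmed. Then*

$$\frac1K\sum_{k\in I}\mathbb E_{\mathbf r}[Z_k\mathbf 1_{\mathcal E}]\le2Cq^{1-L}+7M\max\left\{1,\frac{2q}{Kr}\right\}.$$

*Proof.* Condition on the past, including past effects, and on $A_t$. The variables $X_k=n_{tk}\theta_{tk}$ are independent and symmetric. Put $y=r\sum_{k\in I}h(n_{tk})$. With probability at least $1-e^{-y}$, some $|X_k|$ exceeds $B$.

Given absolute values for which this happens, fix a largest one. That variable is negative with probability $1/2$. Independently, the others have a nonpositive sum with probability at least $1/2$. The conditional harm probability thus satisfies

$$\rho_t\ge(1-e^{-y})/4\ge\min\{1,y\}/7.$$

By Lemma 5 and $v\le1$,

$$\frac1K\sum_{k\in I}v(n_{tk})\le\min\left\{1,\ 2q^{1-L}+\frac{2qy}{Kr}\right\}\le2q^{1-L}+7\rho_t\max\left\{1,\frac{2q}{Kr}\right\}.$$

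Sum over the periods preceded by fewer than $M$ harmed batches. At most $M$ of these periods are harmed, so their $\rho_t$ have expected sum at most $M$. On $\mathcal E$, every period is included. □

### A.4 The trade-off

*Proof of Theorem 1 under (P).* Set $z=\ell/(16\delta)$. Draw the $r_k$ independently and uniformly from $\{0,\,3\delta/\ell,\,3\delta\}$. Call these types clean, mild and bad. We first show that bad candidates force clean ones to be examined at length.

By Lemma 6, the types remain independent given the data. Let $\gamma_k$ be the posterior probability that $k$ is clean, and let $\mathcal D=\{k\in\widehat{\mathcal S}:Z_k\le z\}$. Each $k\in\mathcal D$ is bad with posterior probability at least $\kappa\gamma_k$, where $\kappa=e^{-4\delta z}=(\alpha/K)^{1/4}$. Validity and concavity give

$$\alpha\ge\mathbb E\left[1-e^{-\kappa\sum_{k\in\mathcal D}\gamma_k}\right]\ge\frac{1-e^{-\kappa K}}{K}\,\mathbb E\sum_{k\in\mathcal D}\gamma_k=\frac{1-e^{-\kappa K}}{3K}\sum_k\mathbb P(k\in\mathcal D\mid k\text{ clean}).$$

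Since $(1-e^{-x})^{-1}\le1+1/x$,

$$\frac1K\sum_k\mathbb P(k\in\mathcal D\mid k\text{ clean})\le3\alpha+3(\alpha/K)^{3/4}<0.5.$$

By (P), the average of $\mathbb P(Z_k>z\mid k\text{ clean})$ exceeds $0.4$. In particular, $C>z$.

Mild candidates are examined nearly as often. By Lemma 6, the average of $\mathbb P(Z_k>z\mid k\text{ mild})$ exceeds $0.4e^{-1/4}>0.3$. The harm budget holds for every type vector, so the average of $\mathbb P(Z_k>z,\ \mathcal E\mid k\text{ mild})$ exceeds $0.2$.

Apply Lemma 7 to the set of mild candidates and average over types. Each candidate is mild with probability $1/3$, so

$$\frac z{15}\le2Cq^{1-L}+7M\max\left\{1,\frac{2q\ell}{3K\delta}\right\}.$$

One term on the right is at least $z/30$, which gives (3). □

*Proof under (P′).* With probability $1/2$, replace a batch by a visibly different one with capacity $\lfloor N/2\rfloor$. There the baseline treats units with zero effect, and all candidates treat a disjoint set of units with effect $1$. These batches have the same law for every $\mathbf r$. Setting $n_{tk}=0$ on them preserves Appendix A.2 and Lemmas 6 and 7.

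A candidate with $r_k=0$ now never loses and has mean gain at least $1/6$. A candidate with $r_k=6\delta$ has hidden risk $3\delta/2$.

Let $\mathbb P$ have all $r_k=6\delta$, and let $\mathbb P^{(k)}$ differ from it only by $r_k=0$. By (P′) and (V), $\mathbb P^{(k)}(k\in\widehat{\mathcal S})\ge0.85$. With $z=1/(16\delta)$, Lemma 6 gives

$$\mathbb P(k\in\widehat{\mathcal S}\text{ or }Z_k>z)\ge0.85e^{-1/2}>0.5.$$

Subtracting $\mathbb P(k\in\widehat{\mathcal S})\le0.05$ and $\mathbb P(\mathcal E^c)\le0.1$ leaves $\mathbb P(Z_k>z,\ \mathcal E)>1/3$. Thus $C>z$, and Lemma 7 yields

$$\frac z3\le2Cq^{1-L}+7M\max\left\{1,\frac q{3K\delta}\right\}.$$

This implies (3) with $\ell$ replaced by $1$. □

### A.5 The lower bounds in Theorem 3

Periods with $R(g_t)\le\delta$ contain at most $\delta C$ harmed batches in expectation. By (S) and Markov's inequality, $M=\lceil20\delta C\rceil$ is a harm budget. Theorem 1 with $L=1$ gives $\delta C\ge1/16$, so $M\le36\delta C$.

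Condition (2) holds for every $q\in[1,K]$. For $L=1$ it is part of (1). For $L\ge2$, its left side is at most $\epsilon(256K^3N\epsilon^2)^{2^{L-1}-1}$, which is below $1$ by (4).

If $K\le\ell$, then $\Psi_L\le2\ell/\delta$ and the bound $C\ge\ell/(16\delta)$ suffices. Otherwise take $q=(K/\ell)^{1/L}$, so that $K/q=\ell q^{L-1}$. Either alternative in (3) gives $C\ge c\,\Psi_L$. Under (P′), take $q=K^{1/L}$. □

### A.6 The lower bound in Theorem 4

If $L^\star\le2$, use $C\ge\ell/(16\delta)$. Otherwise set $L=L^\star-1$, $q=2$ and $\omega=N\epsilon^2\ge64$. Minimality of $L^\star$ gives

$$8\epsilon(64\omega)^{2^{L-1}-1}\le\epsilon\omega^{2^L-1}<1,$$

so Lemma 5 applies. Drop the candidate index, writing $Z_t$ for $Z_{1,t}$. Let $\bar h_t$ be the mean of $h(n_t)$ under the rule $g_t$. Under $\mathbb P_r$, this rule has hidden risk $r\bar h_t/2$.

Let $i_\star=\min\{L,\lfloor\log_2(0.3/\delta)\rfloor\}\ge2$. Fix $r=2^i\delta$ with $2\le i\le i_\star$, and put $z_r=3\ell/(8r)>10/3$. The events

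$$\{1\in\widehat{\mathcal S},\ Z_C\le z_r\}\qquad\text{and}\qquad\{Z_{t-1}\le z_r\text{ and }\bar h_t>4\delta/r\text{ for some }t\}$$

are $z_r$-cheap. By (V) and (S), each has $\mathbb P_r$-probability at most $\alpha$. Since $e^{-4rz_r/3}=\sqrt\alpha$, each has $\mathbb P_0$-probability at most $\sqrt\alpha$. With $\mathbb P_0$-probability at least $0.9-2\sqrt\alpha>0.45$, the candidate is certified and neither event occurs.

Let $\mathcal T_r=\{t\le C:z_r/2<Z_{t-1}\le z_r\}$. On the event just described, the $v(n_t)$ over $\mathcal T_r$ sum to at least $z_r/2-1\ge z_r/5$. Hence

$$\mathbb E_0\sum_t\mathbf 1\{t\in\mathcal T_r,\ \bar h_t\le4\delta/r\}\,v(n_t)\ge0.09z_r\ge\frac\ell{30r}.$$

The indicator is known before batch $t$ arrives. When it equals one, Lemma 5 bounds the conditional mean of $v(n_t)$ by $2^{2-L}+4\bar h_t\le20\delta/r$. Therefore $\mathbb E_0|\mathcal T_r|\ge\ell/(600\delta)$.

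The sets $\mathcal T_r$ are disjoint for different $i$, so $C\ge(i_\star-1)\ell/(600\delta)$. Finally, $i_\star-1\ge c\min\{L^\star,\log(1/\delta)\}$. □

## B Proofs of the Upper Bounds

### B.1 Guarantee of the ramp

*Proof of Theorem 2.* Put $\eta=1/(10C)$. Condition (c) gives $\eta\le\delta/2$, and (b) at $j=J$ gives $w\ge1$.

**Accuracy of a trial.** Condition on $H$ in stage $j$, and let $\beta=2K/\lambda_j\ge2$. The summands of $\widehat\Delta(k)$ are independent, and their average has mean $\Delta_H(k)$. Each has variance at most $2\beta$ and lies within $3\beta/2$ of its mean. For $x=\epsilon/(2\lambda_{j+1})\le1$, Bernstein's inequality and (b) give

$$\mathbb P\{|\widehat\Delta(k)-\Delta_H(k)|\ge x\mid H\}\le2e^{-Nx^2/(5\beta)}\le2e^{-N\epsilon^2/(40Kw)}=\eta.$$

A trial thus flags $k$ with probability at most $\eta$ when $\Delta_H(k)\ge0$. It flags $k$ with probability at least $1/2$ when $\Delta_H(k)<-\epsilon/\lambda_{j+1}$.

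**Power and validity.** A candidate that never loses is removed with probability at most $C\eta=0.1$. A candidate with $R(k)>\delta$ survives the last stage with probability at most $e^{-T_Jp_J\delta/2}\le\alpha/K$. These bounds prove (P) and (V).

**Risk of a logging rule.** Define

$$u(S,\lambda)=\mathbb P\{\Delta_H(k)<-\epsilon/\lambda\text{ for some }k\in S\}.$$

Given $H$, the gain of a trial is an average of independent terms, each confined to an interval of length $1$. Its mean is $\frac{\lambda_j}{2K}\sum_{k\in S}\Delta_H(k)$. Outside the event defining $u(S,\lambda_j)$, this mean is at least $-\epsilon/2$. Hoeffding's inequality then bounds the harm probability by $e^{-N\epsilon^2/2}\le\eta$. The stage-$j$ rule with survivor set $S$ therefore has risk at most $p_ju(S,\lambda_j)+\delta/2$.

**Safe calibration.** Call a fixed set $S$ *risky at stage $j$* if $p_ju(S,\lambda_j)>\delta/2$. By (a), no set is risky at stage $1$.

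Suppose $S$ is first risky at stage $j+1$. An unsafe rule with survivor set $S$ can be used only if all of $S$ survives stage $j$. If all of $S$ enters that stage, each batch independently flags one of its members with probability at least

$$p_j\,u(S,\lambda_{j+1})/2>p_j\delta/(4p_{j+1}).$$

By (c), the whole set survives with probability at most $e^{-(K+\ell)}\le2^{-K}\alpha$. A union bound over $S$ proves (S). □

### B.2 Schedules

Each schedule below satisfies the conditions of Theorem 2 under the stated requirement on $w$.

**Rising exposure** requires $\epsilon w^{2^L-1}\ge1$. Take $J=L$, $\sigma=(1+K/\ell)^{1/L}$, and

$$\lambda_j=\min\{1,\ w(\epsilon/w)^{2^{1-j}}\},\qquad p_j=\sigma^{1-j},\qquad T_j=\lceil4\ell\sigma^{L-1}/\delta\rceil.$$

The formula gives $\lambda_1=\epsilon$, $\lambda_{j+1}^2\le w\lambda_j$ and $\lambda_{L+1}=1$. Condition (c) follows from $\ell\sigma^L=K+\ell$.

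**Rare trials** requires $w\ge1$. Take $J=1$, $\lambda_1=1$, $p_1=\delta/2$ and $T_1=\lceil4\ell/\delta^2\rceil$.

**Rising frequency** requires $w\ge1$. Take $J=2+\lceil\log_2(1/\delta)\rceil$, $\lambda_j=1$, $p_j=\min\{1,2^{j-2}\delta\}$ and $T_j=\lceil8(K+\ell)/\delta\rceil$.

*Upper bound in Theorem 3.* Use rising exposure if $\sigma^{L-1}\le1/\delta$, and rare trials otherwise. In both cases $C\le5L\Psi_L\le5L\ell/\delta^2$. The left inequality in (4) then gives $w\ge\epsilon^{-1/(2^L-1)}\ge1$, as required. □

*Upper bound in Theorem 4.* For $K=1$, rising exposure with $L=L^\star+1$ takes at most $14L^\star\ell/\delta$ batches. Rising frequency takes at most $22\log_2(1/\delta)\,\ell/\delta\le5\ell/\delta^2$ batches. Use the shorter schedule.

The hypothesis on $\omega=N\epsilon^2$ gives $w\ge\sqrt\omega\ge1$. Hence $\epsilon w^{2^{L^\star+1}-1}\ge\epsilon\omega^{2^{L^\star}-1}\ge1$, and the chosen schedule meets its requirement. □
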